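# Online Learning to Rank for NDCG and Average Precision from a Single Click

Claude

*Autonomous unpublished manuscript*

## Abstract

NDCG and average precision (AP) are normalized by a quantity that depends on every relevance in the list. Chaudhuri and Tewari showed that a ranker which is told only the relevance of its top item suffers linear regret under both. We show that one click per user is enough to learn both measures, and we determine the optimal rate. An adversary chooses arbitrary binary relevance vectors. Each user reads down the list, notices each relevant item with a known probability $\theta$, and clicks the first one noticed. Put
$$\omega=\frac2\pi\arcsin\frac{\theta}{2-\theta},\qquad \alpha=\frac{\omega}{2+\omega}.$$
For $m$ fixed items and $T$ rounds, with $\mathrm{polylog}\,T\le m\le T$, the minimax NDCG regret is $T(m/T)^\alpha$ up to logarithmic factors, and an efficient algorithm attains it. With contexts and $2^p$ ranking policies, the worst-case rate is $T(p/T)^\alpha$ for both NDCG and AP, and the list length enters only through a logarithm. The rate in $T$ is thus $T^{2/3}$ at $\theta=1$ and $T^{6/7}$ at $\theta=2/3$. In contrast, AUC admits no bound of the form $\mathrm{poly}(m)\,T^{1-c}$.

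**Keywords:** learning to rank, online learning, partial monitoring, cascade model, harmonic measure

## 1. Introduction

Ranking systems are commonly judged by Normalized Discounted Cumulative Gain (NDCG) or Average Precision (AP). Both measures rescale each user's score so that the best possible list earns 1. The rescaling depends on how many items are relevant to that user, which a deployed system seldom finds out.

Chaudhuri and Tewari (2017) made this difficulty precise. In their game the learner is scored on its whole list but sees only the relevances of the top $k$ items. Unnormalized measures such as DCG admit $O(T^{2/3})$ regret already at $k=1$. At the same $k$, the normalized measures NDCG, AP and AUC force linear regret, even for binary relevance, and so do NDCG calibrated surrogates. They asked whether somewhat more feedback, still far short of the full vector, makes NDCG and AP learnable, and they posed the question for larger $k$.

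We keep their adversary, their measures and their budget of one response per user, but we let the user decide where the response falls. The user reads down the list and clicks the first relevant item that she notices. This is the cascade model of Craswell et al. (2008), and it gives the learner at most $\log_2(m+1)$ bits per round. A click does not reveal how many relevant items lie below it. Nevertheless, its position in a shuffled list carries enough information about the normalizer.

**Non-contextual setting:** Zhang and Tewari (2023) found the rates in $T$ under top-$k$ feedback, for every $k$, for PairwiseLoss, DCG and Precision@$n$. They did not treat the normalized measures. Ranked bandits (Radlinski et al., 2008) and cascading bandits (Kveton et al., 2015; Vial et al., 2022) learn from a first click, but they maximize the number of clicks, which is observed. The latter also assume independent items. Our objective is never observed, and the relevances are arbitrary.

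**Our contributions:** For $\theta=1$ we give an exactly unbiased estimator of the NDCG of all rankings from one click, with weights at most $\log_2(1+m)$. For $\theta<1$ we trade bias against variance. The resulting algorithm takes $O(m\log m)$ time per round and has regret $O(T(m/T)^\alpha\ln m)$. We prove a lower bound that matches it in both $m$ and $T$, up to logarithms. We also prove that AUC cannot be learned at a polynomial rate, so clicks separate measures that top-1 feedback does not.

**Contextual setting:** Propensity weighting gives unbiased click-based estimates of measures that are additive over items, such as DCG (Joachims et al., 2017; Agarwal et al., 2019). It does not supply the per-user normalizer. Luo et al. (2026) study AP when i.i.d. users, each with a bounded number of relevant items, report a random subset of those items.

**Our contributions:** We give a one-click estimator of AP. For both NDCG and AP we obtain regret $O(T(p/T)^\alpha\ln(mT))$ against any $2^p$ policies, with a matching lower bound up to logarithms. We also obtain $O(T^{1-\alpha})$ regret, efficiently, for a family of convex surrogates that includes the NDCG calibrated squared loss.

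**Sources of the techniques:** Estimating the size of a set from its smallest random label is the idea behind min-hash sketches (Cohen, 1997), and Cohen (2017) combines such sketches with Laplace transforms. Bounding a bias–variance program by duality and complex analysis is the method of Moitra and Saks (2013) and Polyanskiy et al. (2017) for population recovery. The latter also turn extremal analytic functions into lower bounds. In their lossy model a generating function is observed on a disk. A click observes it only on a real segment, and $\omega$ is the harmonic measure of that segment.

Section 2 treats a fixed set of items and Section 3 adds contexts. Section 4 lists limitations and open questions.

## 2. Online Ranking with One Click: Non-Contextual Setting

Proofs omitted from this section appear in Appendix A.

### 2.1 Notation and Preliminaries

There are $m\ge2$ items and $T\ge2$ rounds. A permutation $\sigma$ maps ranks to items, so $\sigma^{-1}(i)$ is the rank of item $i$. An oblivious adversary fixes $R_1,\dots,R_T\in\{0,1\}^m$.

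In round $t$ the learner displays $\sigma_t$. Each item with $R_t(i)=1$ *attracts* the user independently with probability $\theta\in(0,1]$, and irrelevant items never do. The learner knows $\theta$. It observes the highest-ranked attracting item, called the *click*, or learns that there is none. For a gain $RL$, the regret is
$$\max_\sigma\sum_{t=1}^T RL(\sigma,R_t)-\mathbb E\sum_{t=1}^T RL(\sigma_t,R_t).$$
A loss is treated by negating it. The minimax regret is the smallest worst-case regret of any learner.

Throughout,
$$r=1-\theta,\qquad \kappa=\frac{1-r}{1+r},\qquad \omega=\frac2\pi\arcsin\kappa,\qquad\alpha=\frac\omega{2+\omega}.$$
The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences. The standard basis vectors are $e_i$.

### 2.2 Ranking Measures

Write $n=\|R\|_1$, $d(j)=1/\log_2(1+j)$ and $Z(n)=\sum_{j=1}^nd(j)$.

**NDCG** is the gain $f(\sigma)\cdot g(R)$, where $f(\sigma)_i=d(\sigma^{-1}(i))$ and $g(R)=R/Z(n)$.

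**AP** is the gain $\frac1n\sum_iR(i)\,\mathrm{Prec}_i(\sigma)$, where
$$\mathrm{Prec}_i(\sigma)=\frac{1+\sum_{j\text{ above }i\text{ in }\sigma}R(j)}{\sigma^{-1}(i)}.$$

**AUC**, taken as a loss, is the number of pairs with an irrelevant item above a relevant one, divided by $n(m-n)$.

All three lie in $[0,1]$. When a normalizer vanishes we set the measure to $0$, and we put $g(0)=0$. Any other constant gives the same regret.

### 2.3 Estimating the Normalized Relevance Vector

A *shuffle* draws independent uniform labels $U_1,\dots,U_m\in[0,1]$ and displays the items in increasing order of label. If there is a click, let $I$ be the item, $\tau$ its rank, $U$ its label, and $V=1-\theta U$. A relevant item is clicked with label $u$ with density $\theta(1-\theta u)^{n-1}$. Hence
$$\mathbb P(I=i,\ V\in dx)=R(i)\,x^{n-1}dx,\qquad x\in[r,1].\tag{1}$$
Every estimator below is defined to be zero when there is no click.

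By (1), the vector $w(V)e_I$ has mean $R\int_r^1w(x)x^{n-1}dx$. Estimating $g(R)$ is therefore a moment problem, which we first solve on $[0,1]$.

**Lemma 1.** *There is a nondecreasing $w:[0,1)\to(0,\infty)$ with $\int_0^1w(x)x^{n-1}dx=1/Z(n)$ for all integers $n\ge1$.*

**Proof.** We use the Stieltjes representation (Schilling et al., 2012, Chapters 2 and 7). If $F$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and has $\operatorname{Im}F\le0$ on the upper half-plane, then
$$F(\lambda)=\frac a\lambda+b+\int_{(0,\infty)}\frac{\nu(ds)}{\lambda+s},$$
where $a,b\ge0$ and $\nu$ is a positive measure with $\int(1+s)^{-1}\nu(ds)<\infty$.

Using the principal logarithm, extend $Z$ by
$$Z(\lambda)=\sum_{j\ge1}\big(d(j)-d(j+\lambda)\big).$$
The terms are $O(1/(j\ln^2j))$ locally uniformly, so $Z$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. The sum telescopes to the original $Z(n)$ at positive integers, and it is positive for $\lambda>0$.

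If $\operatorname{Im}\lambda>0$, then $\operatorname{Im}\log(1+j+\lambda)>0$, so $\operatorname{Im}d(j+\lambda)<0$ and $\operatorname{Im}Z(\lambda)>0$. The signs reverse in the lower half-plane. Thus $Z$ has no zeros, and the representation applies to $F=1/Z$.

Since $Z(n)\to\infty$, we have $b=0$. Convexity of $d$ gives $Z(\lambda)\le\lambda\sum_j|d'(j)|$ for $\lambda>0$, and this sum is finite. Hence $a=\lim_{\lambda\downarrow0}\lambda/Z(\lambda)>0$. Take $w(x)=a+\int x^s\nu(ds)$ and apply Tonelli's theorem. ∎

When $\theta<1$, the variable $V$ never falls in $[0,r)$. The next lemma moves that part of the integral onto $[r,1]$ and bounds the cost.

**Lemma 2.** *Let $\theta<1$ and $\delta\in(0,1]$. Let $w$ be any nonnegative nondecreasing function on $[0,1)$. There is a function $\psi$ on $[r,1]$ with $|\psi|\le4w(r)\delta^{\omega-1}$ and*
$$\max_{1\le n\le m}\ n\left|\int_0^rw(x)x^{n-1}dx-\int_r^1\psi(x)x^{n-1}dx\right|\le4w(r)\delta^\omega .$$

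**Proof.** The vectors $\big(n\int_r^1\psi x^{n-1}dx\big)_{n\le m}$, for $\psi$ obeying the stated bound, form a compact convex set. By the minimax theorem, the least possible value of the left side is
$$\max_P\left\{\int_0^rwP'\,dx-4w(r)\delta^{\omega-1}\int_r^1|P'|\,dx\right\},\tag{2}$$
where $P(z)=\sum_{n=1}^ma_nz^n$ has real coefficients with $\sum|a_n|\le1$.

Fix $P\ne0$. Put $v=\int_r^1|P'|\,dx\in(0,1]$ and $Q=P-P(1)$. Then $|Q|\le2$ on the closed unit disk and $|Q|\le v$ on $[r,1]$.

The map $z\mapsto\kappa(1+z)/(1-z)$ sends the open disk to the right half-plane and $[r,1)$ to $[1,\infty)$. Therefore
$$h(z)=\frac2\pi\operatorname{Re}\arcsin\Big(\kappa\,\frac{1+z}{1-z}\Big)$$
is harmonic on the disk with $[r,1)$ removed. It takes values in $[0,1]$ and tends to $0$ at every point of the unit circle other than $1$.

The subharmonic function $\ln(|Q|/2)-h\ln(v/2)$ thus has nonpositive upper limit at every boundary point. On $[r,1]$ this follows from $|Q|\le v$ and $h\le1$. The maximum principle gives $|Q|\le2(v/2)^h$. Since $h\ge h(0)=\omega$ on $[0,r)$, we get $|Q|\le2v^\omega$ on $[0,r]$.

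By the second mean value theorem, for some $x_0\in[0,r]$,
$$\int_0^rwP'\,dx=w(r)\big(Q(r)-Q(x_0)\big)\le4w(r)v^\omega.$$
The expression in (2) is therefore at most $4w(r)(v^\omega-\delta^{\omega-1}v)$. This is nonpositive if $v\ge\delta$, and at most $4w(r)\delta^\omega$ otherwise. ∎

**Theorem 3.** *For each $\delta\in(0,1]$ there are weights $W_1,\dots,W_m$, bounded in absolute value by $B=C\delta^{\omega-1}\ln m$, such that on a shuffle the vector $\hat g=W_\tau e_I$ satisfies*
$$\|\mathbb E\hat g-g(R)\|_1\le C\delta^\omega\quad\text{for every }R.$$
*If $\theta=1$, one can have $\mathbb E\hat g=g(R)$ exactly, with $\log_2(1+m)\ge W_1\ge\dots\ge W_m>0$.*

**Proof.** Take $w$ from Lemma 1 and $\psi$ from Lemma 2, with $\psi=0$ if $\theta=1$. By (1), the vector $(w+\psi)(V)e_I$ has the stated bias.

The order statistics $U_{(1)}<\dots<U_{(m)}$ are independent of the displayed permutation and of the attractions, and hence of $(I,\tau)$. So the mean is unchanged if we use the weights
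$$W_j=\mathbb E\,(w+\psi)(1-\theta U_{(j)}).$$

The contribution of $\psi$ is at most $C\delta^{\omega-1}$ in absolute value. The contribution of $w$ is positive and nonincreasing in $j$. The density of $1-\theta U_{(1)}$ on $[r,1]$ is $\frac m\theta\big(\frac{x-r}\theta\big)^{m-1}\le\frac m\theta x^{m-1}$. So at $j=1$ the contribution of $w$ is at most $m/(\theta Z(m))\le\theta^{-1}\log_2(1+m)$. ∎

**Discussion:** The learner need not compute $w$ or $\psi$. With $n$ relevant items, the click falls at rank $j$ with probability
$$P_n(j)=\binom mn^{-1}\sum_{l}\binom{j-1}l\binom{m-j}{n-1-l}\theta r^l.$$
By symmetry, the bias in Theorem 3 equals $|\sum_jP_n(j)W_j-n/Z(n)|$. Minimizing its maximum over $n$, subject to $|W_j|\le B$, is a linear program with $O(m)$ variables and constraints.

For $m=3$ and $\theta=1$ the weights are about $(1.41,\,0.86,\,0.73)$. Early clicks count for more, whereas propensity weighting favors late ones.

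### 2.4 Algorithm and Regret Bound for NDCG

We combine the estimator with Follow the Perturbed Leader (Kalai and Vempala, 2005), which Chaudhuri and Tewari also use for DCG.

> **Algorithm 1.** Parameters: $\delta,\gamma\in(0,1]$ and $\eta>0$.
>
> Compute the weights of Theorem 3. For $t=1,\dots,T$:
> 1. Draw $\zeta_t$ uniformly from $[0,1/\eta]^m$. Let $\tilde\sigma_t$ sort $\zeta_t+\sum_{s<t}G_s$ in decreasing order.
> 2. With probability $\gamma$, display a shuffle and set $G_t=\hat g/\gamma$.
> 3. Otherwise display $\tilde\sigma_t$ and set $G_t=0$.

**Theorem 4.** *For $m\le T$, Algorithm 1 with suitable parameters has NDCG regret at most $C\,T(m/T)^\alpha\ln m$.*

**Proof.** The vectors $G_t$ do not depend on the perturbations, so condition on them. A sorter that also included $G_t$ in round $t$ would have regret at most $m/\eta$, by the be-the-leader inequality. Including $G_t$ changes the law of the perturbed sum by at most $\eta\|G_t\|_1$ in total variation. Also, $f(\sigma)\cdot G_t$ ranges over an interval of length at most $\|G_t\|_1$. Hence, for every $\sigma$,
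$$\mathbb E\sum_t\big(f(\sigma)-f(\tilde\sigma_t)\big)\cdot G_t\le\frac m\eta+\eta\sum_t\mathbb E\|G_t\|_1^2\le\frac m\eta+\frac{\eta B^2T}\gamma.$$

Since $G_t$ is independent of $\tilde\sigma_t$, replacing it by $g(R_t)$ on the left costs at most $C\delta^\omega$ per round. The shuffles cost at most $\gamma T$. After optimizing $\eta$, the regret is at most
$$\gamma T+C\delta^\omega T+2B\sqrt{mT/\gamma}.$$
Take $\delta=(m/T)^{1/(2+\omega)}$ and $\gamma=\delta^\omega=(m/T)^\alpha$. Then $\sqrt{mT/\gamma}=\delta T$, and the bound follows. ∎

### 2.5 Minimax Regret Bound

The lower bound must cover every way of choosing rankings, including adaptive experiments unrelated to shuffles. It starts from a polynomial showing that the exponent in Lemma 2 is sharp.

**Lemma 5.** *There is $\delta_0\in(0,1)$, depending only on $\theta$, with the following property. For $0<\delta\le\delta_0$ and $N=\lceil2\ln^2(1/\delta)\rceil$, some real polynomial $D(x)=\sum_{j=0}^ND_jx^j$ satisfies:*

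1. *$\sum_j|D_j|\le1$ and $D(1)=0$;*
2. *$|D|\le\delta$ on $[r,1]$;*
3. *both $\Gamma_{\rm NDCG}=\sum_jD_j/Z(j+1)$ and $\Gamma_{\rm AP}=\sum_jD_j/(j+1)$ are at least $c\,\delta^\omega/N$.*

**The hard instance:** Split the items into $J$ pairs of *signals* $(a_l,b_l)$ and $M=m-2J\ge N^4$ *fillers*. Draw $z\in\{\pm1\}^J$ uniformly. Give $a_l$ the sign $z_l$ and $b_l$ the sign $-z_l$.

Put $\beta=1/(50N)$ and $q_j=|D_j|/\sum_i|D_i|$. By Lemma 5, both $(q_j+D_j)_j$ and $(q_j-D_j)_j$ are probability vectors. Given $z$, the relevant set is drawn independently in each round as follows.

- With probability $1-\beta$, it is one uniformly random signal.
- With probability $\beta/2$, it is one uniformly random filler.
- With probability $\beta/2$, it is a uniformly random signal together with a uniformly random set of $j$ fillers. Here $j$ has probability $q_j\pm D_j$, according to the sign of the signal.

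All signals are relevant equally often. Positive signals are worth more only because of the normalizer.

Let $s_l(\sigma)$ be the number of fillers above the lower of $a_l,b_l$. Let $\mathrm{err}(\sigma)$ be the number of pairs whose negative member is above the positive one. The next lemma says that the signs can be learned only by placing fillers above signals.

**Lemma 6.** *On this instance, every learner satisfies at least one of the following:*
$$\text{(a)}\quad\mathbb E\sum_t\sum_ls_l(\sigma_t)\ge\frac{\theta J^2M}{96N^4\delta^2};\qquad\qquad\text{(b)}\quad\mathbb E\,\mathrm{err}(\sigma_t)\ge\frac J4\ \text{ for every }t.$$

**Theorem 7.** *For $C\ln^8T\le m\le T$, the minimax NDCG regret lies between*
$$\frac{c\,T(m/T)^\alpha}{\ln^{10}T}\qquad\text{and}\qquad C\,T(m/T)^\alpha\ln m.$$

**Proof.** The upper bound is Theorem 4. For the lower bound take $J=\lfloor m/4\rfloor$ and $\delta=\delta_0(m/T)^{1/(2+\omega)}$. Then $N\le C\ln^2T$, so the hypothesis on $m$ gives $M\ge N^4$. It suffices to bound the average regret against the best permutation for $\mu=\mathbb E[g(R)\mid z]$.

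A signal has $\mu_i=\mu_0\pm\Delta$ according to its sign, where $\mu_0$ is common to all signals and $\Delta=\beta\Gamma_{\rm NDCG}/(4J)$. Every signal has $\mu_i\ge(1-\beta)/(2J)$. Every filler has $\mu_i\le\beta N/M\le1/(100J)$. So each signal exceeds each filler by at least $1/(4J)$.

Consecutive discounts differ by at least $d_*=|d'(m)|\ge c/(m\ln^2m)$. Sort $\sigma$ into decreasing order of $\mu$ by adjacent swaps. Each inverted pair $i,j$ is swapped once, and that swap gains at least $d_*|\mu_i-\mu_j|$.

There are at least $\sum_ls_l(\sigma)$ inversions between fillers and signals. There are at least $\mathrm{err}(\sigma)^2/2$ inversions between negative and positive signals. Indeed, each wrongly ordered pair is one. For any two such pairs, the higher negative member also lies above the other pair's positive member. The regret of $\sigma$ in one round is therefore at least
$$d_*\Big(\frac1{4J}\sum_ls_l(\sigma)+\Delta\,\mathrm{err}(\sigma)^2\Big).$$

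By Lemma 6 and Jensen's inequality, the total regret is at least
$$d_*\min\Big\{\frac{\theta JM}{384N^4\delta^2},\ \frac{T\Delta J^2}{16}\Big\}\ \ge\ \frac c{N^4\ln^2m}\min\Big\{\frac m{\delta^2},\ T\delta^\omega\Big\}.$$
Both terms in the last minimum are at least $c\,T(m/T)^\alpha$. ∎

**Discussion:** A fixed finite partial monitoring game has rate $0$, $T^{1/2}$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Theorem 7 is consistent with this. For fixed $m$, the functions $x^{n-1}$ are linearly independent on $[r,1]$, so unbiased weights exist and give $O(T^{2/3})$ regret. But for $\theta<1$, Theorem 7 forces the hidden constant to be superpolynomial in $m$. Among bounds polynomial in $m$, the best exponent of $T$ is $1-\alpha$.

### 2.6 Non-Existence of Polynomial Regret Bounds for AUC

AUC is also normalized by the number of irrelevant items. When these are few, the click comes early and says little about them.

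**Theorem 8.** *For every $\theta\in(0,1]$ and $m\ge C\ln^2T$, the minimax AUC regret is at least $cT/(m\ln T)$. In particular, for no $\epsilon>0$ does a bound $\mathrm{poly}(m)\,T^{1-\epsilon}$ hold.*

## 3. Online Ranking with One Click: Contextual Setting

Proofs omitted from this section appear in Appendix B.

### 3.1 Problem Setting and Algorithm

The adversary now fixes pairs $(X_t,R_t)$, and the learner sees the context $X_t$ before ranking. A *policy* maps contexts to permutations. Regret is measured against the best policy in a known class $\Pi$ with $|\Pi|\le2^p$, where $p\in\{1,\dots,T\}$.

Suppose that one shuffle yields an estimate $Y(\sigma)$ of $RL(\sigma,R)$ for every $\sigma$.

> **Algorithm 2.** Parameters: $\gamma\in(0,1]$ and $\eta>0$.
>
> For $t=1,\dots,T$:
> 1. Draw $\pi_t\in\Pi$ with probability proportional to $\exp\big(\eta\sum_{s<t}G_s(\pi)\big)$.
> 2. With probability $\gamma$, display a shuffle. Set $G_t(\pi)$ to $Y(\pi(X_t))/\gamma$, clipped to $[-1/\eta,1/\eta]$.
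> 3. Otherwise display $\pi_t(X_t)$ and set $G_t=0$.

For NDCG we take $Y(\sigma)=f(\sigma)\cdot\hat g$.

### 3.2 An Estimator of Average Precision

AP involves pairs of relevant items, while a click names only one. The labels of the other items supply the second member of each pair.

**Lemma 9.** *For each $\delta\in(0,1]$, one shuffle yields estimates such that, for all $\sigma$ and $R$,*
$$|\mathbb EY(\sigma)-AP(\sigma,R)|\le7\delta^\omega,\qquad\mathbb EY(\sigma)^2\le C\delta^{2\omega-2}\ln^2(m/\delta).$$

**Proof.** For $j\ne I$ define
$$\xi_j=\frac V\theta\left(\frac{\mathbf 1\{U_j>U\}}{1-U}-\frac{\mathbf 1\{U_j<U\}}U\right).$$
Condition on $I=i$ and $U=u$. For each other item, this says only that it does not both attract and have label below $u$. So the other items remain independent.

An irrelevant item has label below $u$ with probability $u$. A relevant item has label below $u$ with probability $ru/V$, and above $u$ with probability $(1-u)/V$. Consequently
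$$\mathbb E[\xi_j\mid I,U]=R(j),\qquad\mathbb E[\xi_j^2\mid I,U]\le\frac1{\theta^2U(1-U)}.$$

Apply Lemma 2 with $w\equiv1$, taking $\psi=0$ if $\theta=1$. Then $|1+\psi|\le5\delta^{\omega-1}$, and $n\int_r^1(1+\psi)x^{n-1}dx$ is within $4\delta^\omega$ of $1$. With $u_0=\delta/(4m)$, put
$$Y(\sigma)=\mathbf 1\{u_0\le U\le1-u_0\}\,\big(1+\psi(V)\big)\,\frac{1+\sum_{j\text{ above }I\text{ in }\sigma}\xi_j}{\sigma^{-1}(I)}.$$

The last factor has conditional mean $\mathrm{Prec}_I(\sigma)$. By (1),
$$\mathbb EY(\sigma)=AP(\sigma,R)\cdot n\int_{r+\theta u_0}^{1-\theta u_0}(1+\psi)x^{n-1}dx.$$
Restoring the two omitted intervals changes the multiplier of $AP(\sigma,R)$ by at most $2u_0m\cdot5\delta^{\omega-1}\le3\delta^\omega$. This proves the bias bound.

By conditional independence, the last factor of $Y(\sigma)$ has conditional second moment at most $1+\big(\theta^2U(1-U)\,\sigma^{-1}(I)\big)^{-1}$. The density of $(I,U)$ is at most $\theta$. Summing over $I$ and integrating over $U$ gives
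$$\mathbb EY(\sigma)^2\le25\,\delta^{2\omega-2}\Big(1+\frac2\theta(1+\ln m)\ln\frac1{u_0}\Big).\qquad∎$$

### 3.3 Regret Bounds

**Theorem 10.** *Let the measure be NDCG or AP.*

1. *For every class with $|\Pi|\le2^p$, Algorithm 2 with suitable parameters has regret at most $C\,T(p/T)^\alpha\ln(mT)$.*
2. *If $m\ge C\ln^8T$, there is a class of $2^p$ policies against which every learner has worst-case regret at least $c\,T(p/T)^\alpha/\ln^8T$. For $p=1$, this class consists of two fixed permutations.*

**Proof of part 1.** Take $\delta=(p/T)^{1/(2+\omega)}$ and $\gamma=\delta^\omega$. By Theorem 3 or Lemma 9, each $Y(\sigma)$ has bias at most $C\delta^\omega$ and second moment at most $B_1^2$, where $B_1=C\delta^{\omega-1}\ln(mT)$.

Thus $\mathbb EG_t(\pi)^2\le B_1^2/\gamma$. Clipping changes a number $y$ by at most $\eta y^2$, so it adds at most $\eta B_1^2/\gamma$ to the bias.

Since $|\eta G_t|\le1$, the exponential weights potential and the inequality $e^x\le1+x+x^2$ give, for every $\pi$,
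$$\mathbb E\sum_t\big(G_t(\pi)-G_t(\pi_t)\big)\le\frac{\ln|\Pi|}\eta+\eta\sum_t\mathbb EG_t(\pi_t)^2.$$
The function $G_t$ is independent of $\pi_t$. Adding the biases and the cost of the shuffles bounds the regret by
$$\gamma T+C\delta^\omega T+\frac p\eta+\frac{3\eta B_1^2T}\gamma.$$
Optimize $\eta$ and use $\sqrt{pT/\gamma}=\delta T$. ∎

Taking $\Pi$ to be all permutations gives the following consequence for a fixed set of items.

**Corollary 11.** *Without contexts, the minimax AP regret is at most $C\,T(m\ln m/T)^\alpha\ln(mT)$. For $m\ge C\ln^8T$, it is at least $c\,T^{1-\alpha}/\ln^8T$.*

Algorithm 2 enumerates $\Pi$, so this upper bound is not computationally efficient. Maximizing expected AP is NP-hard even for a known distribution (Luo et al., 2026).

### 3.4 Sublinear Regret for NDCG Calibrated Surrogates

Let $X_t$ be a feature matrix whose $m$ rows have Euclidean norm at most 1. The learner plays a score vector $s$, and the items are displayed in decreasing order of score. Regret is measured in a surrogate loss, against the best scorer $X_tv$ with $\|v\|_2\le A$.

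Consider surrogates of the form
$$\phi(s,R)=\Psi(s)-s\cdot g(R)+\phi_0(R),$$
with $\Psi$ convex and differentiable. Let $K$ bound $\|\nabla\Psi(s)\|_1$ on $[-A,A]^m$. This family contains the NDCG calibrated squared loss $\frac12\|s-g(R)\|_2^2$ of Ravikumar et al. (2011), for which top-1 feedback forces linear regret (Chaudhuri and Tewari, 2017).

**Corollary 12.** *With one click per round, online gradient descent with occasional shuffles has surrogate regret at most $CA(K+\ln m)\,T^{1-\alpha}$.*

### 3.5 Users Who Abandon the List

Suppose each user stops reading at an independent random depth, reaching rank $j$ with known probability $\chi_j\ge\chi>0$. Divide every click estimate by $\chi_\tau$. This restores its mean, and its second moment grows by a factor of at most $1/\chi$. Our regret analyses use only these two moments, so all upper bounds hold with an extra factor $\chi^{-1/2}$. The lower bounds also hold, because a learner can simulate abandonment.

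If $\chi_j=d(j)$, the examination probability suggested by DCG itself, the factor is $\sqrt{\log_2(1+m)}$. If $\chi_j=1/j$, it is $\sqrt m$. The exponent of $T$ is unchanged in both cases.

## 4. Conclusion and Future Directions

One click per user makes NDCG and AP learnable against arbitrary binary relevance sequences. The optimal exponent is an explicit function of the probability that a relevant item is noticed. Several questions remain open.

- Our results assume binary relevance. What is the least feedback that suffices for multi-graded NDCG?
- We assume that $\theta$ is known and common to all relevant items, and that irrelevant items are never clicked. How far can these assumptions be relaxed?
- For AP without contexts, we determine the exponent of $T$ but not the dependence on $m$.
- If a user may continue after a click, is the exponent again given by a harmonic measure?

## Appendix A

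### Proof of Lemma 5

If $\theta=1$, take $D(x)=\delta(1-x)/2$. Now let $\theta<1$, so that $\kappa<1$ and $\omega<1$. Put
$$L=\frac2\pi\ln\frac1\delta,\qquad\rho=1-\frac1L,\qquad y(z)=\frac{1-\rho r}{1+\rho r}\cdot\frac{1+z}{1-z}.$$
We take $\delta_0$ small enough that $L$ exceeds any required constant, in particular $\max\{2,1/r\}$.

**An extremal function.** On the right half-plane, the principal $\arccos y$ is holomorphic off $[1,\infty)$ and has real part in $[0,\pi/2]$. Its two boundary values on the cut are $\pm i\operatorname{arccosh}y$. Since $\cosh$ is even, $\cosh(L\arccos y)$ is continuous across the cut. By Morera's theorem it is holomorphic on the whole half-plane. Its modulus is at most $e^{\pi L/2}=1/\delta$ there, and at most $1$ on $[1,\infty)$.

Thus
$$F(z)=\delta\cosh\big(L\arccos y(z)\big)$$
is holomorphic on the unit disk with $|F|\le1$. Its Taylor coefficients are real and at most $1$ in modulus. We need three facts about it.

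- For $x\in[r,1]$ we have $y(\rho x)\ge1$, so $|F(\rho x)|\le\delta$.
- For $x\in[0,r]$ we have $y(\rho x)\in(0,1]$, so $F(\rho x)\ge\frac12e^{-L\arcsin y(\rho x)}>0$.
- For $x\in[0,1/L]$ we have $y(\rho x)\le\kappa+C/L$. Since $\arcsin$ is Lipschitz near $\kappa$, this gives $F(\rho x)\ge ce^{-L\arcsin\kappa}=c\,\delta^\omega$.

**Truncation.** Let $P$ be the degree-$N$ Taylor polynomial of $F(\rho z)$. The absolute values of its coefficients sum to at most $\sum_j\rho^j=L$. Since $N\ge3L^2$, for $x\in[0,1]$ we have
$$|P(x)-F(\rho x)|\le L\rho^N\le Le^{-3L}\le\delta.$$
In particular $|P|\le2\delta$ on $[r,1]$. The polynomial $D=(P-P(1))/(2L)$ therefore has properties 1 and 2. Moreover, $D\ge-\delta$ on $[0,1]$, and $D\ge(c\,\delta^\omega-3\delta)/(2L)>0$ on $[0,1/L]$.

Each of $\Gamma_{\rm NDCG}$ and $\Gamma_{\rm AP}$ equals $\int_0^1wD\,dx$, with $w$ from Lemma 1 or $w\equiv1$, respectively. In both cases $w\ge w(0)>0$ and $\int_0^1w=1$. Hence
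$$\int_0^1wD\,dx\ge w(0)\,\frac{c\,\delta^\omega-3\delta}{2L^2}-\delta.$$
Since $\omega<1$, property 3 follows for small enough $\delta_0$. ∎

### Proof of Lemma 6

**Step 1: the effect of $D$ on a prefix of fillers.** Suppose a uniformly random set of $j$ fillers is relevant. The probability that none of $s$ specified fillers attracts is
$$\varphi_j(s)=\sum_{k=0}^j\binom jk(-\theta)^k\frac{(s)_k}{(M)_k},$$
where $(s)_k$ is the falling factorial. Let $\Phi=\sum_jD_j\varphi_j$. This is a polynomial of degree at most $N$, with $\Phi(0)=D(1)=0$.

If $S\sim\mathrm{Bin}(M,u)$, then $\mathbb E(S)_k=(M)_ku^k$. Hence $\mathbb E\Phi(S)=D(1-\theta u)$, which has modulus at most $\delta$.

Put $F(u)=\Phi(Mu)$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. Markov's inequality for polynomials gives $\|F'\|\le2N^2\|F\|$ and $\|F''\|\le4N^4\|F\|$. By Taylor's theorem and $M\ge N^4$,
$$|\mathbb EF(S/M)-F(u)|\le\frac{\|F''\|}{8M}\le\frac{\|F\|}2.$$
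So $\|F\|\le2\delta$. With $\lambda=4N^2\delta/M$, it follows that for $1\le s\le M$,
$$|\Phi(s)-\Phi(s-1)|\le\lambda,\qquad|\Phi(s)|\le\lambda s.\tag{3}$$

**Step 2: the information in one round.** Fix $\sigma$. The part of the probability of an observation $o$ that depends on $z$ is
$$\frac\beta{4J}\sum_lz_l\big(A_{a_l}(o)-A_{b_l}(o)\big),$$
where
$$A_i(o)=\sum_jD_j\,\mathbb P(o\mid\text{signal }i\text{ and }j\text{ random fillers are relevant}).$$
The values of $A_i$ are as follows.

| Observation $o$ | $A_i(o)$ |
|---|---|
| click on $i$, which has $s$ fillers above it | $\theta\,\Phi(s)$ |
| click on another signal | $0$ |
| click on the $s$-th filler, which is above $i$ | $\Phi(s-1)-\Phi(s)$ |
| click on the $s$-th filler, which is below $i$ | $r\,(\Phi(s-1)-\Phi(s))$ |
| no click | $r\,\Phi(M)$ |

Flip $z_l$, and write $s_l=s_l(\sigma)$. By the table and (3), only two kinds of probability change.

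- The clicks on $a_l$ and on $b_l$ each change by at most $\beta\lambda s_l/(2J)$. Under every $z$, each has probability at least $\theta/(4J)$.
- The clicks on the at most $s_l$ fillers between $a_l$ and $b_l$ each change by at most $\beta\lambda/(2J)$. Under every $z$, each has probability at least $\beta\theta/(2M)$.

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use $s_l\le M$. The divergence between the two observation laws is at most
$$\frac{2\beta^2\lambda^2s_l^2}{\theta J}+\frac{\beta\lambda^2s_lM}{2\theta J^2}\ \le\ \frac{3\lambda^2Ms_l}{\theta J}\ =\ \frac{48N^4\delta^2}{\theta JM}\,s_l.$$

**Step 3: averaging.** Suppose (a) fails. Compare the laws of the whole history under $z$ and under $z$ with coordinate $l$ flipped. By the chain rule and Step 2, their divergence, averaged over $z$ and $l$, is at most $1/2$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/2$.

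In round $t$, the order of $a_l$ and $b_l$ is wrong for exactly one of the two sign vectors. So the two error probabilities sum to at least one minus the total variation distance. The average error probability is at least $1/4$, which is (b). ∎

### Proof of Theorem 8

Let $k=3+\lceil(2/\theta)\ln(2T)\rceil$, and assume $m\ge3k^2$. We use a signed measure on the squares, a device familiar from the dual polynomial for OR (Špalek, 2008). Partial fractions give
$$H(y):=\frac1y\prod_{l=1}^k\frac{l^2}{y+l^2}=\sum_{l=0}^k\frac{c_l}{y+l^2},\qquad c_0=1,\quad c_l=\frac{2(-1)^l(k!)^2}{(k-l)!\,(k+l)!}\quad(l\ge1).$$
Put $D_{l^2}=c_l/(2k+1)$, and $D_j=0$ for all other $j$. Then $\sum_j|D_j|\le1$. Since $H(y)=O(y^{-k-1})$ at infinity, $\sum_jD_jP(j)=0$ for every polynomial $P$ of degree less than $k$. Let $q_j=|D_j|/\sum_i|D_i|$.

Take two signals $a,b$ with signs $z,-z$, where $z$ is uniform, and $m-2$ fillers. In each round, independently, the *irrelevant* set consists of a uniformly random signal and $j$ uniformly random fillers. As before, $j$ has probability $q_j\pm D_j$ according to the sign of the signal.

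**The sign stays hidden.** Given the signal and $j$, the probability of any relevance pattern on $k-1$ specified items is a polynomial in $j$ of degree less than $k$. So the probabilities of clicks at the first $k-1$ ranks do not depend on $z$.

Those ranks contain at least $k-3$ fillers. Given the earlier ones, each is relevant with probability at least $1-k^2/(m-2-k)\ge1/2$. The probability of no click at those ranks is thus at most $(1-\theta/2)^{k-3}\le1/(2T)$.

The two laws of the history are therefore within total variation distance $1/2$. Any guess of $z$ is wrong with probability at least $1/4$.

**A wrong guess is costly.** Up to a term independent of $\sigma$, the expected AUC loss is $-\sum_i\sigma^{-1}(i)\nu_i$, where
$$\nu_i=\mathbb E\left[\frac{1-R(i)}{n(m-n)}\,\middle|\,z\right].$$
We have
$$z(\nu_a-\nu_b)=\sum_j\frac{D_j}{(j+1)(m-1-j)}=\frac{H(1)-H(1-m)}{m(2k+1)}\ge\frac1{8m(2k+1)}.$$
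Here we used $H(1)\ge\pi/\sinh\pi>1/4$ and $|H(1-m)|\le1/(m-1)\le1/8$.

Whenever the positive signal is above the negative one, swapping them lowers the expected loss by at least $1/(8m(2k+1))$. This happens with probability at least $1/4$ in each round. So the regret is at least $T/(32m(2k+1))$.

Taking $m=3k^2$ gives the last assertion of the theorem. ∎

## Appendix B

### Proof of Theorem 10, part 2

Let $T'=\lfloor T/p\rfloor$. Run the instance of Section 2.5 for $T'$ rounds, with $J=1$ and $\delta=\delta_0(T')^{-1/(2+\omega)}$. We have $N\le C\ln^2T$, so the hypothesis on $m$ gives $M=m-2\ge N^4$.

The comparator places the positive signal first, the negative signal second, and the fillers after them in a fixed order. Let $\Gamma\le1$ be the quantity in Lemma 5 for the measure at hand. Let $h_j$ be the gain when the only relevant item has rank $j$. Thus $h_j=d(j)$ for NDCG and $h_j=1/j$ for AP. In both cases $h_1-h_2\ge1/3$ and $h_2-h_3\ge0.13$.

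If $s_1(\sigma)>0$, the lower signal has rank at least 3. Counting the rounds with a single relevant signal separately from the rest, the expected regret of $\sigma$ is at least
$$(1-\beta)\frac{h_2-h_3}2-\beta\ge\frac1{25}.$$

If $s_1(\sigma)=0$, the signals occupy the first two ranks. The fillers' contribution to either measure does not depend on the order of the signals. By symmetry, its expectation does not depend on the order of the fillers either. The expected regret is then zero if the signals are correctly ordered, and $(h_1-h_2)\beta\Gamma/2\ge\beta\Gamma/6$ if they are not.

So the expected regret of any $\sigma$ is at least both $s_1(\sigma)/(25M)$ and $\mathrm{err}(\sigma)\beta\Gamma/6$. By Lemma 6, the regret over $T'$ rounds is at least
$$\min\Big\{\frac\theta{2400N^4\delta^2},\ \frac{T'\beta\Gamma}{24}\Big\}\ge\frac{c\,(T')^{1-\alpha}}{\ln^8T}.$$

Now run $p$ such phases with independent signs, using the phase index as the context. Fill any remaining rounds with $R_t=0$. Let $\Pi$ consist of the $2^p$ ways to choose one of the two possible comparators for each phase. Earlier phases are independent of the current sign, so the bound applies to each phase. Summing, and using $T'\ge T/(2p)$, proves the claim. ∎

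### Proof of Corollary 12

Take $\delta=T^{-1/(2+\omega)}$ and $\gamma=\delta^\omega=T^{-\alpha}$. With probability $\gamma$, play the scores $A(1-U_i)$, which display a shuffle, and set $G_t=\hat g/\gamma$. Otherwise play $X_tv_t$ and set $G_t=0$. Starting from $v_1=0$, run projected gradient descent on the ball of radius $A$ with the gradient estimates
$$X_t^\top\big(\nabla\Psi(X_tv_t)-G_t\big).$$

Since $\|X_t^\top y\|_2\le\|y\|_1$, Theorem 3 shows that these estimates have conditional bias at most $C\delta^\omega$ in norm. Their second moment is at most $2K^2+2B^2/\gamma$. By convexity and the online gradient descent inequality (Zinkevich, 2003), with the optimal constant step size, the iterates have expected regret at most
$$A\sqrt{T(2K^2+2B^2/\gamma)}+CA\delta^\omega T.$$

We have $\|g(R)\|_1\le\log_2(1+m)$. So each shuffle costs at most $2A(K+\log_2(1+m))$ more than playing $X_tv_t$, and there are $\gamma T=T^{1-\alpha}$ shuffles in expectation. Finally, $B\sqrt{T/\gamma}=C\,T^{1-\alpha}\ln m$ and $\sqrt T\le T^{1-\alpha}$. Adding the terms proves the bound. ∎
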